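\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}
\allowdisplaybreaks

\begin{document}

\title{\bf Blow-Up of Feedback Equilibria in Multi-Period Mean-Variance Portfolio Selection with Dependent Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Ni, Li, Zhang and Krstic proved that the $N$-period mean-variance problem with trade-off $\mu_1x+\mu_2$ has a feedback equilibrium when the returns are independent and satisfy a range condition. We drop both assumptions, on finite probability spaces, and characterize existence exactly. The equilibrium terminal wealth is affine in the initial wealth, and our main results concern its discounted slope. If all trading strategies have conditional Sharpe ratio at most $\Lambda$, and $\Lambda^2<2+2\sqrt2$, then the second moment of the slope is bounded uniformly in $N$, for every $\mu_1>0$. The constant is best possible. Above it, for positive interest and large $\mu_1$, the slope can grow exponentially in $N$, even in arbitrage-free markets that are fair games in all periods but one; we also find the exact worst-case rate. If only the one-period squared Sharpe ratios are bounded, by $\theta>0$, the largest expected slope is $(1+\theta)^{N^2/4+o(N^2)}$ for every $\mu_1>0$ and every constant nonnegative interest rate. With independent returns it stays bounded.

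\section{Introduction}

The paper \cite{NLZK} applies the theory of \cite{NLZK2} to multi-period mean-variance portfolio selection with a wealth-dependent trade-off. It shows that the covariance matrices of the returns need not be invertible: a feedback equilibrium exists as soon as each mean excess return lies in the range of the corresponding covariance matrix. The returns of different periods are assumed to be independent. This note asks how far that result extends. We find that existence needs very little, whereas control of the size of the equilibrium is lost at an explicit Sharpe ratio.

Let $\Omega$ be a finite probability space without null points, with a filtration $\F_0\subset\dots\subset\F_N$ and $\F_0$ trivial. We write $\E_k,\Var_k,\Cov_k$ for moments conditional on $\F_k$. In period $k$ the riskless asset has a deterministic gross return $s_k\ge1$, and $m$ risky assets have an $\F_{k+1}$-measurable vector $O_k$ of excess returns. We call these data a \emph{market}. Adapted investments $u_k\in\mathbb{R}^m$ produce the wealth
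\[
X_{k+1}=s_kX_k+O_k^Tu_k,\qquad k=0,\dots,N-1.
\]

\textbf{Problem (MV)}. Let $\mu_1>0$ and $\mu_2\ge0$. At date $k$, with $X_k=x$, the investor wishes to minimize
\[
J(k,x;u)=\Var_k(X_N)-(\mu_1x+\mu_2)\E_kX_N .
\]

The pre-committed solution for independent returns is due to Li and Ng \cite{LN}. Time-consistent solutions with a constant trade-off ($\mu_1=0$) were found by Basak and Chabakauri \cite{BC}. Czichowsky \cite{Cz} treated that case for general filtrations, and showed that the range condition is then necessary at every date. The wealth-dependent trade-off comes from Bj\"ork, Murgoci and Zhou \cite{BMZ}. Its feedback equilibrium for independent discrete-time returns is computed in \cite{BM,Wu,NLZK}, and its open-loop equilibrium in continuous time in \cite{HJZ}. More recent work includes existence theorems for Markov equilibria in discrete time \cite{BH} and a nonlocal BSDE approach to incomplete markets in continuous time \cite{LPT}. We know of no earlier bound on the feedback equilibrium that holds for arbitrary dependence uniformly in the number of trading dates, and of no example ruling out such a bound.

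Put $\rho_k=s_k\cdots s_{N-1}$ and $\rho_N=1$. The equilibrium terminal wealth from initial wealth $x$ has the form $\rho_0P_0x+Q_0$. We call the random variable $P_0$ the \emph{multiplier}. It is the discounted payoff of one more unit of initial wealth, and it does not depend on $\mu_2$. For independent returns, $\rho_0^2\E P_0^2$ is the solution $\widetilde S_0$ of the Riccati-type equation in \cite{NLZK}. Our results are as follows.

\begin{itemize}
\item[i)] The range condition is needed only where no risk premium can follow, and this characterizes existence (Theorem \ref{T-exist}).

\item[ii)] Suppose that all trading strategies have conditional Sharpe ratio at most $\Lambda$. If $\Lambda^2<2+2\sqrt2$, then $\E P_0^2\le C(1+\mu_1)^2$, where $C$ depends only on $\Lambda$ (Theorem \ref{T-upper}).

\item[iii)] Let $\Lambda^2>2+2\sqrt2$, $s_k\equiv s>1$, and let $\mu_1$ be large enough. Then $\E P_0$ can grow exponentially in $N$, with either sign, in markets where every path has at most one period with a risk premium (Theorem \ref{T-fair}). Over all markets with Sharpe ratio at most $\Lambda$,
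\begin{equation}\label{rate}
\lim_{N\to\infty}\big(\sup\E P_0^2\big)^{1/N}=\frac{(\Lambda^2+2)^4}{16\Lambda^4(1+\Lambda^2)}
\end{equation}
(Theorem \ref{T-rate}). Both statements also hold for any $\mu_1>0$ and $s\ge1$, once $\Lambda$ is large enough.

\item[iv)] Suppose only that the one-period squared Sharpe ratios are at most $\theta>0$. Under independence, $\E P_0\le e(1+\mu_1\theta/2)$ for all $N$ (Theorem \ref{T-indep}). Without independence, and with constant interest, the supremum of $\E P_0$ is $(1+\theta)^{N^2/4+o(N^2)}$ (Theorem \ref{T-square}).
\end{itemize}

Thus $2+2\sqrt2$ is the exact threshold for boundedness to hold for all $\mu_1$. We do not determine the threshold for a fixed small $\mu_1$. At $\Lambda^2=2+2\sqrt2$ we prove only a polynomial upper bound.

Section \ref{S-def} contains the definitions. Existence and the upper bounds are proved in Section \ref{S-upper}, and the extremal markets are built in Section \ref{S-lower}. Section \ref{S-ex} returns to the numerical example of \cite{LN,NLZK}.

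\section{Equilibrium strategies and Sharpe ratios}\label{S-def}

A \emph{node} at date $k$ is an atom of $\F_k$, and its \emph{successors} are the atoms of $\F_{k+1}$ inside it. The following is the feedback equilibrium of \cite{NLZK}, required for all initial pairs. Since the returns are dependent, a strategy may use the market history.

\begin{definition}
A feedback strategy $\psi$ assigns to each date $k<N$ and wealth $x\in\mathbb{R}$ an $\F_k$-measurable vector $\psi_k(x)$. It is a feedback equilibrium if, for all $k$ and $x$ and at every node, $u_k=\psi_k(x)$ minimizes $J(k,x;u)$ subject to $u_j=\psi_j(X_j)$ for $j>k$.
\end{definition}

The \emph{range condition} holds at a node if $\E_kO_k\in\Ran(\Cov_k(O_k))$ there. It fails exactly when $O_k^Tu=1$ on the node for some $u\in\mathbb{R}^m$. Where it holds, the largest one-period squared Sharpe ratio is
\[
\theta_k=(\E_kO_k)^T\Cov_k(O_k)^\dagger\,\E_kO_k .
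\]

\begin{definition}
Let $\G_k$ be the space of gains $\sum_{j=k}^{N-1}O_j^Tu_j$ with $u$ adapted. The market has Sharpe ratio at most $\Lambda$ if $(\E_kY)^2\le\Lambda^2\Var_k(Y)$ for all $k$ and all $Y\in\G_k$.
\end{definition}

Such a market satisfies the range condition at every node. We need some standard facts from quadratic hedging \cite{HR,CK}. Let $H_k$ be the element of $1+\G_k$ with the smallest conditional second moment, and let $L_k=\E_kH_k^2$; this is the opportunity process of \cite{CK}. Then $\E_k[H_kY]=0$ for $Y\in\G_k$, and hence $\E_kH_k=L_k$. Minimizing $\E_k(1-cY)^2$ over $c$ shows that $L_k$ is the largest number in $[0,1]$ with
\begin{equation}\label{HJ}
\Var_k(Y)\ge L_k\,\E_kY^2,\qquad Y\in\G_k .
\end{equation}
So the Sharpe ratio is at most $\Lambda$ if and only if $L_k\ge1/(1+\Lambda^2)$ for all $k$. Minimizing first over the investments after date $k$ gives
\begin{equation}\label{H}
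H_k=h_kH_{k+1},\qquad L_k=\E_k[h_k^2L_{k+1}],
\end{equation}
where $h_k=1+O_k^Tu_k$ for some $\F_k$-measurable $u_k$. Under the range condition $\E_kh_k^2\ge1/(1+\theta_k)$, and therefore
\begin{equation}\label{L}
L_k\ge(1+\theta_k)^{-1}\min L_{k+1},
\end{equation}
the minimum being over the successors of the node.

\section{Characterization and bounds of the equilibrium}\label{S-upper}

Put $\lambda_k=\mu_1/(2\rho_k)$, so that $0<\lambda_0\le\dots\le\lambda_{N-1}\le\mu_1/2$. Call a node at date $k$ \emph{idle} if $\E_jO_j=0$ on it for all $j\ge k$. All nodes at date $N$ are idle.

\begin{theorem}\label{T-exist}
The following statements are equivalent:
\begin{itemize}
\item[i)] Problem (MV) has a feedback equilibrium.
\item[ii)] The range condition holds at every node before date $N$ whose successors are all idle.
\end{itemize}
In that case all feedback equilibria give the same terminal wealth $\rho_kP_kx+Q_k$ from the initial pair $(k,x)$. Here $P_N=1$, and at each node $P_k$ is the unique solution of
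\begin{equation}\label{FOC}
P_k\in P_{k+1}+\D_k,\qquad \Cov_k(P_k,\Delta)=\lambda_k\E_k\Delta\quad\text{for all }\Delta\in\D_k,
\end{equation}
where $\D_k=\{P_{k+1}O_k^Tu:u\in\mathbb{R}^m\}$.
\end{theorem}

\emph{Proof}. We use backward induction, with the additional claim that $P_k=1$ on idle nodes and that $P_k$ is not a nonzero constant on any other node. Suppose that an equilibrium exists from date $k+1$ on and has these properties. Fix a node at date $k$. The terminal wealths available to the investor form the set $\rho_kP_{k+1}x+Q_{k+1}+\D_k$.

If $1\in\D_k$, the cost is unbounded below whenever $\mu_1x+\mu_2\ne0$, and no equilibrium exists. If $1\notin\D_k$, covariance is an inner product on $\D_k$. The optimal terminal wealth is then unique and is characterized by
\[
2\Cov_k(X_N,\Delta)=(\mu_1x+\mu_2)\E_k\Delta,\qquad\Delta\in\D_k .
\]
It is affine in $x$, and its slope gives (\ref{FOC}).

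If $P_{k+1}O_k^Tu=1$ on the node, then $P_{k+1}$ is a nonzero constant on every successor. So the successors are idle, $P_{k+1}=1$, and the range condition fails. Conversely, if the successors are idle and the range condition fails, then $1\in\D_k$.

It remains to propagate the claim. If $P_k=(1+O_k^Tu)P_{k+1}$ is a nonzero constant on the node, the same argument shows that the successors are idle. Then (\ref{FOC}) reads $\lambda_k\E_kO_k=0$, so the node is idle. On an idle node, $P_k=1$ solves (\ref{FOC}). \hfill$\square$

\begin{remark}
For independent returns, ii) asks for the range condition in just one period, the last one with $\E O_k\neq0$. Uniqueness gives $Q_k=0$ if $\mu_2=0$, and $Q_k=(\mu_2/\mu_1)(P_k-1)$ if $s_k\equiv1$. In these two cases our upper bounds control the whole terminal wealth. Otherwise we claim no upper bound on $Q_k$.
\end{remark}

Note that $P_k\in1+\G_k$. From now on we write
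\[
g_k=\E_kP_k,\qquad S_k=\E_kP_k^2,\qquad V_k=S_k-g_k^2 .
\]
We first show that in the setting of \cite{NLZK} these quantities are bounded uniformly in the horizon. The proof uses only two moments of the returns, so it does not need $\Omega$ to be finite.

\begin{theorem}\label{T-indep}
Suppose that each $O_k$ is independent of $\F_k$ and satisfies the range condition, and that $\theta_k\le\theta$ with $\theta>0$. Put $\eta=\mu_1\theta/2$. Then
\[
0<g_k\le(1+\eta)^{1+1/\eta}\le e(1+\eta),\qquad V_k\le\frac{\mu_1}{2}\,g_k .
\]
\end{theorem}

\emph{Proof}. The variable $Z_k=O_k^T\Cov(O_k)^\dagger\E O_k$ has mean and variance $\theta_k$, and $\Cov(O_k,Z_k)=\E O_k$. Hence $P_k=(1+a_kZ_k)P_{k+1}$ solves (\ref{FOC}) if
\[
(1+a_k\theta_k)V_{k+1}+a_kS_{k+1}=\lambda_kg_{k+1}.
\]
This is the recursion of \cite{NLZK} in scalar form. It gives
\[
g_k=g_{k+1}\frac{S_{k+1}+\theta_k\lambda_kg_{k+1}}{S_{k+1}+\theta_kV_{k+1}}>0,\qquad
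V_k=\frac{g_k}{g_{k+1}}V_{k+1}+\lambda_k(g_k-g_{k+1}).
\]
In terms of $w_k=V_k/g_k$ and $\delta_k=1-g_{k+1}/g_k$, we obtain $w_N=0$ and
\[
w_k-w_{k+1}=\lambda_k\delta_k=\tau_k(\lambda_k-w_{k+1}),\qquad
\tau_k=\frac{\theta_k\lambda_k}{g_{k+1}+w_{k+1}+\theta_k\lambda_k}\in[0,1).
\]
So $w_k$ lies between $w_{k+1}$ and $\lambda_k$, which proves $w_k\le\mu_1/2$.

If $w_{k+1}\ge\lambda_k$, then $\delta_k\le0$ and $w_k\ge\lambda_k$, so the same holds at all earlier dates. The dates with $w_{k+1}<\lambda_k$ therefore form an interval $\{j,\dots,N-1\}$, and $g_j=\max_kg_k$. On this interval $g_{k+1}\ge1$ and $0\le\delta_k\le\tau_k\le\eta/(1+\eta)$. Moreover,
\[
\lambda_j\sum_{k\ge j}\delta_k\le\sum_{k\ge j}\lambda_k\delta_k=w_j\le\lambda_j .
\]
By convexity, $-\ln(1-\delta_k)\le\delta_k(1+1/\eta)\ln(1+\eta)$. Summing over $k\ge j$ bounds $\ln g_j$ as claimed. \hfill$\square$

We turn to dependent returns. For $\beta\in[0,1)$ and $A\ge0$ define
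\[
A(\beta)=\max_{0\le t\le\beta}\frac{t(\beta-t)}{(1-t)^2}=\frac{\beta^2}{4(1-\beta)},\qquad
\kappa(A)=\max_{0\le\pi\le1}\pi\big(1+A(1-\pi)\big).
\]
The first maximum is attained at $t=\beta/(2-\beta)$. If $A\le1$, then $\kappa(A)=1$. If $A>1$, then $\kappa(A)=(1+A)^2/(4A)>1$, attained at $\pi=(1+A)/(2A)$. Put
\[
\phi=\frac{\Lambda^2}{1+\Lambda^2},\qquad\kappa_\Lambda=\kappa(A(\phi)).
\]
Since $A(\phi)=\Lambda^4/(4+4\Lambda^2)$, we have $A(\phi)<1$ exactly when $\Lambda^2<2+2\sqrt2$. For $\Lambda^2\ge2+2\sqrt2$, the number $\kappa_\Lambda$ is the right side of (\ref{rate}).

\begin{theorem}\label{T-upper}
Let the market have Sharpe ratio at most $\Lambda$. There is a constant $C$, depending only on $\Lambda$, such that at every node
\begin{itemize}
\item[i)] $S_k\le C(1+\mu_1)^2$ if $\Lambda^2<2+2\sqrt2$;
\item[ii)] $S_k\le C(1+\mu_1)^2N^3\kappa_\Lambda^N$ if $\Lambda^2\ge2+2\sqrt2$.
\end{itemize}
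\end{theorem}

The idea is that a large multiplier can grow only by becoming less mean-variance efficient. We measure the inefficiency by a number $\sigma_k$ and propagate an inequality that is linear in $(S_k,\sigma_k)$, in the manner of Burkholder's method for martingale inequalities \cite{Bu}.

\emph{Proof}. At each node at date $k$ use the inner product $\langle Y,Y'\rangle=\E_k[YY']$. Let $W_k$ be the component of the constant $1$ orthogonal to $H_k$ and $P_k$, and put $\sigma_k=\E_kW_k^2$. Then $0\le\sigma_k\le1-L_k\le\phi$. Let $b=1+\mu_1/2$, fix $0<\omega\le(1-\phi)/2$, and set
\[
A_\omega=\max_{0\le t\le\phi}\frac{(\phi-t+\omega)(\sqrt t+\omega)^2}{(1-t-\omega)^2},\qquad
M=\frac1\omega\Big(1+\frac{b^2}{\omega^2}\Big).
\]
We prove by backward induction that
\begin{equation}\label{inv}
S_k\le M\kappa(A_\omega)^{N-k}(\sigma_k+\omega).
\end{equation}
This is clear whenever $S_k\le1+b^2/\omega^2$, and in particular for $k=N$. So fix a node with $S_k>1+b^2/\omega^2$. Drop the index $k$ from $S_k,g_k,L_k,\sigma_k$, and write $\bar S=\E_kS_{k+1}$, $\bar\sigma=\E_k\sigma_{k+1}$ and $\gamma=g+\lambda_k$.

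Step 1: the residual. The gain $P_k-H_k$ is orthogonal to $H_k$. It has mean $g-L$ and squared norm $S-L>b^2/\omega^2$. Hence
\[
W_k=1-H_k-c(P_k-H_k),\qquad\sigma=1-L-t,
\]
where
\[
c=\frac{g-L}{S-L},\qquad t=\frac{(g-L)^2}{S-L}.
\]
In particular $0\le t\le\phi$ and $\sigma\le\phi-t$. Since $0<L+\lambda_k\le b$, we have $|\gamma|\le(\sqrt t+\omega)\sqrt{S-L}$. Also $|c|=\sqrt{t/(S-L)}$, so $c\gamma\le t+\omega<1$. Thus $a=\gamma/(1-c\gamma)$ is well defined, and
\begin{equation}\label{a}
\frac{a^2}{S}(\sigma+\omega)\le A_\omega .
\end{equation}

Step 2: the equilibrium condition. Put $D=W_k-W_{k+1}$. By (\ref{H}) and (\ref{FOC}), each of $H_k$, $P_k$ and $D$ is a combination of $H_{k+1}$ and $P_{k+1}$ with $\F_{k+1}$-measurable coefficients. All such combinations are orthogonal to $W_{k+1}$. Therefore
\[
\|D\|^2=\sigma-\bar\sigma,\qquad\langle D,P_k\rangle=0 .
\]
Let $\Delta=P_k-P_{k+1}$, which lies in both $\D_k$ and $\G_k$. By (\ref{FOC}), $\langle P_k,\Delta\rangle=\gamma\E_k\Delta$. As $\Delta$ is orthogonal to $W_{k+1}$ and to $H_k$,
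\[
\langle D,\Delta\rangle=\langle W_k,\Delta\rangle=(1-c\gamma)\E_k\Delta .
\]
So $P_k-aD$ is orthogonal to $\Delta$, and
\[
S=\langle P_k-aD,P_k\rangle=\langle P_k-aD,P_{k+1}\rangle .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{key}
S^2\le\big(S+a^2(\sigma-\bar\sigma)\big)\bar S .
\end{equation}

Step 3: the induction. Put $\pi=(\bar\sigma+\omega)/(\sigma+\omega)\in(0,1]$, so that $\sigma-\bar\sigma=(1-\pi)(\sigma+\omega)$. By (\ref{a}) and (\ref{key}),
\[
\frac{S}{\sigma+\omega}\le\pi\big(1+A_\omega(1-\pi)\big)\frac{\bar S}{\bar\sigma+\omega}\le\kappa(A_\omega)\frac{\bar S}{\bar\sigma+\omega}.
\]
Taking $\E_k$ of (\ref{inv}) at date $k+1$ bounds the last fraction by $M\kappa(A_\omega)^{N-k-1}$. This proves (\ref{inv}).

Since $\sigma_k+\omega\le1$, it follows that $S_k\le2b^2\omega^{-3}\kappa(A_\omega)^N$. Furthermore $A_\omega\le A(\phi)+C_1\omega$, with $C_1$ depending only on $\Lambda$. In case i), fix $\omega$ so small that $A_\omega\le1$. In case ii), take $\omega=(1-\phi)/(2N)$ and use $\kappa(A_\omega)\le\kappa_\Lambda(1+C_1\omega)$. \hfill$\square$

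\section{Construction of extremal markets}\label{S-lower}

In this section $s_k\equiv s\ge1$, and all markets satisfy the range condition at every node. The parameter $\lambda_k$ then depends only on the number $n=N-k$ of remaining periods, and we write it as
\[
\lambda^{(n)}=\frac{\mu_1}{2s^n}.
\]
We can therefore build markets by adding periods at the front. The \emph{type} of a market is the pair $(g_0,S_0)$. Each added period has one risky asset; any further assets are given zero excess return. Multiplying an excess return by a positive constant does not change $\G_k$ or $\D_k$, so all gross returns below can be made positive.

\begin{lemma}\label{L-add}
Take finitely many $n$-period markets of types $(g^i,S^i)$, with probabilities $p_i>0$. Put $\bar g=\sum p_ig^i$. Suppose that real numbers $r_i,g,S$ satisfy
\begin{equation}\label{mom}
\sum p_ir_ig^i=g,\qquad
\sum p_ir_iS^i=S-(g+\lambda^{(n+1)})(g-\bar g),\qquad
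\sum p_ir_i^2S^i<S .
\end{equation}
Consider the market that first draws $i$ and an independent fair sign $\xi$, pays the excess return $O_0=r_i-1+\nu\xi$, and then continues as market $i$. For a suitable $\nu>0$ it has type $(g,S)$.
\end{lemma}

\emph{Proof}. Choose $\nu>0$ with $\sum p_i(r_i^2+\nu^2)S^i=S$. Then $\Var(O_0)>0$, and $P=(1+O_0)P_1$ has mean $g$ and second moment $S$. The second equation in (\ref{mom}) says that $\Cov(P,P-P_1)=\lambda^{(n+1)}\E(P-P_1)$. Since $P-P_1$ spans $\D_0$, the variable $P$ solves (\ref{FOC}). \hfill$\square$

To make (\ref{key}) nearly tight again and again, the market must keep offering an efficient payoff that the investor can scale up.

\begin{definition}
An $n$-period reservoir of quality $\beta$ and size $C$ consists of finitely many $n$-period markets of types $(g^i,S^i)$, probabilities $q_i>0$, and numbers $z_i$, such that
\[
|z_i|\le C,\qquad S^i\le C,\qquad\sum q_iz_ig^i=\beta,\qquad\sum q_iz_i^2S^i\le\beta .
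\]
It is fair if $\sum q_iz_i=0$.
\end{definition}

\begin{lemma}\label{L-cascade}
Let $0<\beta<1$, $K>1$ with $K^2<\kappa(A(\beta))$, and $C\ge1$. There is $G_*$, depending only on $\beta,K,C$, with the following property. Suppose that $\lambda^{(n_0)}\le C$, that some $n_0$-period market (the seed) has $S_0\ge G_*^2$, and that a reservoir of quality $\beta$ and size $C$ is given for every $n\ge n_0$. Then for each $N>n_0$ and $\iota\in\{-1,1\}$ there is an $N$-period market with
\[
\iota g_0\ge K^{N-n_0}.
\]
Each added period chooses among the reservoir and the seed or markets already built. Its excess return has positive variance and is of the form
\begin{equation}\label{form}
O^\circ+\mathrm{const}\cdot z_i\,\mathbf 1_{\{\text{reservoir}\}},\qquad\E O^\circ=0,
\end{equation}
where, given that the reservoir is chosen, $O^\circ$ is independent of its outcome $i$.
\end{lemma}

\emph{Proof}. Put $A=A(\beta)>1$ and $t=\beta/(2-\beta)<\beta$. We apply Lemma \ref{L-add} repeatedly. If the target type is $(g,S)$, we take $r_i=r_\circ+ygz_i$ on the reservoir. Here $r_\circ$ is the number that would make the average of all the $r_i$ equal to $1$ if $y$ were zero. It is an affine function of the values $r_i$ outside the reservoir. This choice gives (\ref{form}). The error terms below depend only on $\beta,K,C$.

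Step 1: producing both signs. Write the type of the seed as $(vG,G^2)$, where $|v|\le1$ and $G\ge G_*$. Choose the seed with a small probability $\pi_0$, with value $r$, and otherwise choose the reservoir. The target is
\[
(g,S)=(\iota\pi_0G\sqrt t,\ \pi_0^2G^2).
\]
Divide the two equations in (\ref{mom}) by $g$ and by $\pi_0G^2$. For fixed $\pi_0$, they form a linear system in $(r,y)$ whose coefficients are within $O(1/G)$ of those of
\[
\frac{\iota v}{\sqrt t}\,r+(1-\pi_0)\beta y=1,\qquad r=\pi_0(1-t+\iota v\sqrt t).
\]
This system is nonsingular, uniformly in $v$. Its solution has $|r|\le2\pi_0$ and $y=1/\beta+O(\pi_0)$. Up to $O(1/G)$, the ratio of the two sides of the inequality in (\ref{mom}) is at most
\[
\frac{r^2}{\pi_0}+(1-\pi_0)t\beta y^2=\frac t\beta+O(\pi_0).
\]
Fix $\pi_0$ so that this is less than $1$ for all $|v|\le1$. For large $G_*$ we obtain markets of both types $(\pm\pi_0G\sqrt t,\pi_0^2G^2)$.

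Step 2: growth. Suppose that we have markets of types $(\pm G\sqrt t,G^2)$. We show that, if $G$ is large, one more period yields
\[
(g,S)=(\iota KG\sqrt t,\ K^2G^2)
\]
for either $\iota$. Define
\[
\pi=\frac{1+A}{2A},\qquad\epsilon=1-\pi t-(1-\pi)\beta,\qquad
\alpha=\frac{K^2(1-t)}{\pi},\qquad\chi=\frac{K\epsilon}{\alpha}.
\]
Since $0<\epsilon<1-t$ and $K>1$, we have $0<\chi<\pi$. Choose the two given markets with probabilities $p_\pm=(\pi\pm\iota\chi)/2$ and values $r_\pm$. Choose the reservoir with probability $1-\pi$, and take $y=1$.

Divide the two equations in (\ref{mom}) by $G\sqrt t$ and by $G^2$. They form a linear system in $(r_+,r_-)$ whose coefficients are within $O(1/G)$ of those of
\begin{equation}\label{lim}
\left\{\begin{array}{l}
p_+r_+-p_-r_-=\iota K\big(1-(1-\pi)\beta\big),\\[1mm]
p_+r_++p_-r_-=K^2(1-t)+Kt\chi .
\end{array}\right.
\end{equation}
This system is nonsingular, with solution $r_\pm=\alpha\pm\iota Kt$. So the exact system has a solution within $O(1/G)$ of it. Up to $O(1/G)$, the ratio of the two sides of the inequality in (\ref{mom}) is then at most
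\begin{align*}
\frac{\pi\alpha^2+2\alpha\chi Kt+\pi K^2t^2}{K^2}+(1-\pi)t\beta
&=\frac{K^2(1-t)^2}{\pi}+t(1+\epsilon)\\
&=1-\frac{(1-t)^2}{\pi}\big(\kappa(A)-K^2\big)<1 .
\end{align*}
For the last equality we used
\[
1-t(1+\epsilon)=(1-t)^2+(1-\pi)t(\beta-t)=(1-t)^2\big(1+A(1-\pi)\big).
\]
Thus (\ref{mom}) holds for all $G$ above a threshold depending only on $\beta,K,C$. The step increases $G$, so it can be repeated indefinitely. After Step 1 and $N-n_0-1$ repetitions, $|g_0|\ge\pi_0G_*\sqrt t\,K^{N-n_0-1}$. Enlarging $G_*$ completes the proof. \hfill$\square$

\begin{theorem}\label{T-fair}
Let $K>1$, and assume one of the following:
\begin{itemize}
\item[a)] $s>1$, $\Lambda^2>2+2\sqrt2$, $K^2<\kappa_\Lambda$, and $\mu_1$ is sufficiently large in terms of $s,\Lambda,K$;
\item[b)] $s\ge1$, $\mu_1>0$, and $\Lambda$ is sufficiently large in terms of $s,\mu_1,K$.
\end{itemize}
Then there is $n_0$ such that, for each $N>n_0$ and $\iota\in\{-1,1\}$, some arbitrage-free market with one risky asset and Sharpe ratio at most $\Lambda$ satisfies
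\[
\iota\,\E P_0\ge K^{N-n_0}.
\]
In this market $\Var_k(O_k)>0$ at every node, and along every path $\E_kO_k=0$ for all but at most one $k$. In case b) the exception can only be the last period.
\end{theorem}

\emph{Proof}. Let $\mathcal C_n$ be the market whose excess returns are $n$ independent fair signs. It has type $(1,1)$. For $\vartheta>0$ let $Z_\vartheta$ be a two-valued variable that takes both signs and has mean and variance $\vartheta$; it suffices to give the lower value a small probability. For $1\le j\le n$, obtain $\mathcal B_n(j,\vartheta)$ from $\mathcal C_n$ by replacing the $j$-th return from the end with an independent copy of $Z_\vartheta$. By (\ref{FOC}), its multiplier is $1+\lambda^{(j)}Z_\vartheta$. Its type $(g,S)$ does not depend on $n$ and satisfies
\[
g=1+\lambda^{(j)}\vartheta,\qquad S\le(1+1/\vartheta)g^2 .
\]

Put $\varepsilon=1/g$. Choose $\mathcal B_n(j,\vartheta)$ with probability $1-\varepsilon$ and $z=\varepsilon$. Choose $\mathcal C_n$ with probability $\varepsilon$ and $z=-(1-\varepsilon)$. Then
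\[
\sum q_iz_i=0,\qquad\sum q_iz_ig^i=(1-\varepsilon)^2,\qquad
\sum q_iz_i^2S^i\le(1-\varepsilon)(1+1/\vartheta+\varepsilon).
\]
After multiplying $z$ by $\beta/(1-\varepsilon)^2$, we get a fair reservoir of quality $\beta$ and size $S$, provided that
\begin{equation}\label{qual}
\beta\le\frac{(1-\varepsilon)^3}{1+1/\vartheta+\varepsilon}.
\end{equation}

Case a). Fix $\beta<\phi$ with $K^2<\kappa(A(\beta))$, and take $\vartheta=\Lambda^2$. There is $\ell>0$ such that (\ref{qual}) holds whenever $\lambda^{(j)}\ge\ell$. For large $\mu_1$, choose $j\ge1$ with $\ell\le\lambda^{(j)}<s\ell$, and put $n_0=j$. Both $\lambda^{(n_0)}$ and the size of the reservoir are then bounded independently of $\mu_1$. The seed $\mathcal B_j(1,\Lambda^2)$ has $S_0\ge(\mu_1\Lambda^2/(2s))^2$, which exceeds $G_*^2$ for large $\mu_1$.

Case b). Fix $\beta<1$ with $K^2<\kappa(A(\beta))$. Take $j=n_0=1$, and fix $\vartheta$ so large that (\ref{qual}) holds. The seed $\mathcal B_1(1,\Lambda^2)$ has $S_0\ge G_*^2$ for all sufficiently large $\Lambda\ge\sqrt\vartheta$.

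In both cases apply Lemma \ref{L-cascade}. The reservoir is fair, so by (\ref{form}) every added excess return has mean zero. Each path therefore meets at most one node with $\theta_k\ne0$, and there $\theta_k\le\Lambda^2$. By (\ref{L}), the Sharpe ratio is at most $\Lambda$. At every node the excess return takes both signs, so there is no arbitrage. \hfill$\square$

\begin{remark}
The added periods offer no premium, and the Sharpe ratio of the market stays at most $\Lambda$. A pre-committed optimal gain $Y$ satisfies $\Var(Y)\le(\mu_1x+\mu_2)\E Y$, so its mean and variance stay bounded in these markets. The blow-up comes from each date's investor using fair bets to hedge the positions of her later selves.
\end{remark}

Let $\Sigma_N$ be the supremum of $\E P_0^2$ over all $N$-period markets with Sharpe ratio at most $\Lambda$, for fixed $s$ and $\mu_1$.

\begin{theorem}\label{T-rate}
Let $\Lambda^2>2+2\sqrt2$. Either $(\Sigma_N)$ is bounded, or $\Sigma_N^{1/N}\to\kappa_\Lambda$. The second alternative holds if $s>1$ and $\mu_1$ is large enough. It also holds for any $s\ge1$ and $\mu_1>0$ if $\Lambda$ is large enough.
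\end{theorem}

\emph{Proof}. Theorem \ref{T-upper} gives $\limsup\Sigma_N^{1/N}\le\kappa_\Lambda$. Suppose that $(\Sigma_N)$ is unbounded, and let $1<K<\sqrt{\kappa_\Lambda}$. Use the reservoir that draws a value of $Z=Z_{\Lambda^2}$, sets $z=Z/(1+\Lambda^2)$, and continues as $\mathcal C_n$. It has quality $\phi$ and size independent of $n$. Since $\lambda^{(n)}\le\mu_1/2$, the constant $G_*$ can be chosen before $n_0$, and unboundedness supplies a seed with Sharpe ratio at most $\Lambda$. Lemma \ref{L-cascade} yields markets with $S_0\ge K^{2(N-n_0)}$.

We check inductively that these markets have Sharpe ratio at most $\Lambda$. At an added node write $h_k=1+uO_k$ and $h^\circ=1+uO^\circ$. Off the reservoir, $h_k=h^\circ$ and $L_{k+1}\ge1/(1+\Lambda^2)$. On the reservoir, $L_{k+1}=1$ and $h_k=h^\circ+cZ$, where $c$ is a constant and $Z$ is independent of $h^\circ$. For real $h$ and $c$ we have $\E(h+cZ)^2\ge h^2/(1+\Lambda^2)$. Since $\E_kh^\circ=1$, (\ref{H}) gives
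\[
L_k\ge\frac{\E_k(h^\circ)^2}{1+\Lambda^2}\ge\frac1{1+\Lambda^2}.
\]
Hence $\liminf\Sigma_N^{1/N}\ge K^2$, and we let $K^2\uparrow\kappa_\Lambda$. The last two assertions follow from Theorem \ref{T-fair}. \hfill$\square$

Finally, we keep the hypotheses of Theorem \ref{T-indep} except for independence. No parameter has to be large in the next result.

\begin{theorem}\label{T-square}
Fix $\theta>0$, $\mu_1>0$ and $s\ge1$. Take suprema over the $N$-period markets that satisfy the range condition and $\theta_k\le\theta$ at every node. Then
\[
\lim_{N\to\infty}\frac{\ln\sup\E P_0}{N^2}=\frac{\ln(1+\theta)}4,\qquad
\lim_{N\to\infty}\frac{\ln\sup\E P_0^2}{N^2}=\frac{\ln(1+\theta)}2 .
\]
The limits are the same for arbitrage-free markets with one risky asset.
\end{theorem}

\emph{Proof}. As $g_0^2\le S_0$, it suffices to bound $S_0$ from above and the supremum of $g_0$ from below.

Step 1: the upper bound. Put $\Pi=(1+\theta)^{N-k}$, so that $L_k\ge1/\Pi$ by (\ref{L}). By (\ref{FOC}), $P_k$ minimizes $\Var_k-2\lambda_k\E_k$ over $P_{k+1}+\D_k$. Comparison with $P_{k+1}$ gives
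\[
V_k-2\lambda_kg_k\le\E_kS_{k+1}+\lambda_k^2 .
\]
Let $T=(\E_k(P_k-1)^2)^{1/2}$. Then $g_k\le1+T$, and $T^2\le\Pi V_k$ by (\ref{HJ}). Solving the resulting quadratic inequality for $T$ gives
\[
\sqrt{S_k}\le1+T\le\sqrt{\Pi\,\E_kS_{k+1}}+(2+2\mu_1)\Pi .
\]
Thus $y_n=\max\sqrt{S_{N-n}}$ satisfies $y_0=1$ and $y_n\le(1+\theta)^{n/2}y_{n-1}+(2+2\mu_1)(1+\theta)^n$. Divide by $(1+\theta)^{n(n+1)/4}$ and sum. This gives $S_0\le C(1+\theta)^{N(N+1)/2}$, with $C$ independent of $N$.

Step 2: a family of markets. Fix $0<p<\theta/(1+\theta)$ and put $q=1-p$. Given an $n$-period market whose multiplier $P'$ has mean $g'$ and variance $V'$, add the following period. With probability $p$ the excess return is $1$ and the market continues as $\mathcal C_n$. Otherwise the excess return is $\zeta$ and the given market follows. The squared Sharpe ratio of this period is $(p+q\zeta)^2/(pq(1-\zeta)^2)$. It is less than $\theta$ for all $\zeta$ in some interval $[0,\zeta_*]$ with $0<\zeta_*<1$.

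The new multiplier is $1+a$ on the first event and $RP'$ on the second, where $R=1+\zeta a$. With $d=Rg'-1-a$ and $\lambda=\lambda^{(n+1)}$, its mean and variance are
\begin{equation}\label{gV}
g=Rg'-pd,\qquad V=qR^2V'+pqd^2,
\end{equation}
and (\ref{FOC}) becomes
\begin{equation}\label{F1}
qR\zeta V'+pqd(\zeta g'-1)=\lambda(p+q\zeta g').
\end{equation}
This equation is linear in $a$, with coefficient $q\zeta^2V'+pq(1-\zeta g')^2$.

Step 3: preparation. Start from $(g',V')=(1,0)$ with no periods, and use $\zeta=0$ repeatedly. Then $R=1$ and $d=-\lambda/q$, so
\[
g=g'+\lambda p/q,\qquad V=qV'+\lambda^2p/q .
\]
If $s=1$, then $g\to\infty$ while $V$ stays bounded. If $s>1$, then $(g,V,\lambda)\to(g_\infty,0,0)$ with $1<g_\infty<\infty$.

In the latter case consider the limiting step, with $V'=\lambda=0$ and $\zeta g'<1$. It has $d=0$, $V=0$ and
\[
1-\frac1g=\frac1{1-\zeta}\Big(1-\frac1{g'}\Big).
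\]
Finitely many such steps, with suitable $\zeta\in[0,\zeta_*]$, lead from $g_\infty$ to any prescribed larger mean. These steps depend continuously on $(g',V',\lambda)$. So, in either case, finitely many periods produce a market with $g$ as large and $V/g^2>0$ as small as we wish.

Step 4: growth. Fix $0<\delta<1/4$ such that $q_1=q(1+2\delta)/(1-\delta)^2<1$. By Step 3, after some number $n_1$ of periods we have
\begin{equation}\label{start}
g'\ge\max\{4,1/\zeta_*\},\qquad0<V'/g'^2\le p\delta/4 .
\end{equation}
For $a\ne0$, multiplying (\ref{F1}) by $a/q$ gives the equivalent equation
\begin{equation}\label{F2}
(R-1)(RV'-\lambda g'/q)=p(g'-1-d)(d+\lambda/q).
\end{equation}
Put $d=\delta g'$. The right side is then at least $p\delta g'^2/2$. The left side vanishes at $R=1$ and tends to infinity, so there is a root $R>1$, and it satisfies
\[
R^2V'\ge p\delta g'^2/2 .
\]
Define $a=Rg'-1-d>(R-1)g'$ and $\zeta=(R-1)/a$. Then $0<\zeta<1/g'\le\zeta_*$, and (\ref{F1}) holds.

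From (\ref{gV}) we get $g\ge(1-\delta)Rg'$ and $0<V\le q(1+2\delta)R^2V'$. Hence
\[
\frac V{g^2}\le q_1\frac{V'}{g'^2},\qquad\frac{g^2}{g'^2}\ge\frac{p\delta}4\cdot\frac{g'^2}{V'} .
\]
So (\ref{start}) persists, and $n$ such steps multiply $g^2$ by at least $q_1^{-n(n-1)/2}$. Taking $n=N-n_1$, we obtain
\[
\liminf_{N\to\infty}N^{-2}\ln\sup g_0\ge\tfrac14\ln(1/q_1).
\]
Now let $\delta\downarrow0$ and then $p\uparrow\theta/(1+\theta)$, so that $1/q_1\to1+\theta$.

To remove arbitrage, fix $N$ and give each added period a third outcome of small probability, with excess return $-1$ and continuation $\mathcal C_n$. The coefficient of $a$ in (\ref{F1}) is positive in all steps used. Hence $g_0$ and the $\theta_k$ change arbitrarily little, and the strict inequalities $\theta_k<\theta$ are kept. \hfill$\square$

\section{Revisiting the example of \cite{LN,NLZK}}\label{S-ex}

The example has three risky assets with independent returns, $s=1.04$, $\mu_1=\mu_2=1$, and
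\[
\E O_k=\begin{pmatrix}0.122\\0.206\\0.188\end{pmatrix},\qquad
\Cov(O_k)=\begin{pmatrix}0.0146&0.0187&0.0145\\0.0187&0.0854&0.0104\\0.0145&0.0104&0.0289\end{pmatrix}.
\]
These give $\theta_k\approx1.462$. By Theorem \ref{T-indep}, $\E P_0<3.67$ however far the horizon is extended. By Theorem \ref{T-square}, dependent returns with the same interest, the same preferences and no larger one-period Sharpe ratios allow $\ln\E P_0$ to grow like $0.225N^2$.

For independent returns (\ref{L}) is an equality. Two periods of the example therefore have $\Lambda^2\approx2.462^2-1\approx5.06$, which is already above $2+2\sqrt2\approx4.83$.

The growth step of Lemma \ref{L-cascade} can be checked by hand at $\Lambda^2=8$, where $\kappa_\Lambda=(25/24)^2$. Take the limiting values $\beta=8/9$ and $K=25/24$, with $t=4/5$ and $\iota=1$. Then
\[
p_+=\frac{35}{48},\qquad p_-=\frac5{96},\qquad1-\pi=\frac7{32},\qquad r_+=\frac{10}9,\qquad r_-=-\frac59 .
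\]
These numbers solve (\ref{lim}), and $p_+r_+^2+p_-r_-^2+(1-\pi)K^2t\beta=K^2$. So at this Sharpe ratio, with positive interest and large $\mu_1$, each additional fair round can multiply the expected multiplier by any fixed factor between $1$ and $25/24$.

\end{document}
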